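# Asymptotically Optimal Choice of the Regularization Parameter for Correlated Data: A Separation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the Tikhonov regularization parameter when the errors are correlated and their spectrum is only known to lie in a given model. The problem is polynomially ill-posed, and the spectra satisfy a Lipschitz condition and a growth condition. We call the model *separated* if any two distinct rescaled limits of its spectra are at infinite weighted $L^1$ distance. For a separated model, and errors satisfying a moment condition, we give a rule whose inefficiency tends to 1 in probability, for the prediction error or for the error in the solution. No smoothness or self-similarity of the solution is assumed. The optimal risk must be large compared with the variance of one coefficient and small compared with the risk without regularization. Conversely, in the diagonal Gaussian problem, for a closed scale invariant model satisfying a finite variance condition, no rule is asymptotically optimal unless the model is separated. The family of all mixtures of power laws, with exponents in a compact admissible range, is separated. The families of all red spectra and of all blue spectra are not, even when restricted to be nearly white.

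**Subject Classifications:** AMS(2020) 65J20, 65J22, 62G08, 62M15

## 1 Introduction

Suppose that an element $f_0$ of a Hilbert space $W$ is to be recovered from data $y_i=L_if_0+\varepsilon_i$, $i=1,\dots,n$, where the $L_i$ are bounded linear functionals and the errors have mean zero. The Tikhonov estimate $f_\lambda$ minimizes

$$n^{-1}\sum_{i=1}^n(L_if-y_i)^2+\lambda\|Pf\|_W^2, \tag{1.1}$$

where $P$ is an orthogonal projection with finite dimensional null space. The inefficiency of a choice of $\lambda$ is its loss divided by the smallest possible loss. A rule is *asymptotically optimal* if its inefficiency tends to 1.

For white noise and the prediction loss, generalized cross-validation (GCV) [22] has this property [16, 18]. See [12] for recent bounds on the error in the solution. When the noise variances are known, sharp results are also available for more general estimates [5, 6]. With unknown correlation GCV can fail badly, because slowly varying errors are mistaken for signal [1, 11, 20].

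Lukas [19] studied this difficulty for the strong robust GCV method. He assumed that $f_0$ is very smooth and that the error variances in the eigenvector basis are proportional to an unknown power of the eigenvalues. For a range of powers, he obtained a near optimal rate for the parameter defined by the expected criterion.

Other methods estimate the correlation within a model [7, 10, 11, 15] or are designed to bypass it. For kernel estimates of smooth functions under long-range dependence, first order optimal bandwidths are obtained in [9] with a suitably chosen block length, and in [17] with a search interval that depends on the memory exponent. The risk bounds in [4] use penalties that depend on that exponent, and the fully data-driven versions are assessed by simulation. Quasi-optimality rules need no noise level, but the results in [2, 14] concern convergence and orders of convergence.

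These works analyze particular methods under particular assumptions. We ask what has to be known about the correlation in order that *some* rule be asymptotically optimal, whatever the solution. Let $s(\omega)$ be the error variance at frequency $\omega$, and suppose that the loss gives this frequency the weight $\omega^q$. Under the assumptions of Sections 3 and 4, the answer for a closed scale invariant model is the condition

$$\int_1^\infty|s(\omega)-\tilde s(\omega)|\,\omega^q\,d\omega=\infty\qquad\text{for all distinct } s,\tilde s\text{ in the model.} \tag{1.2}$$

To our knowledge, no such characterization has been given before.

Section 2 defines the rule. In Section 3, Theorem 3.1 proves that the rule is asymptotically optimal whenever the rescaled limits of the model satisfy (1.2). It concerns the random parameter actually chosen, and the model need not be scale invariant or finite dimensional. Corollary 3.1 shows that the same construction attains the risk of the best monotone spectral filter. In Section 4, Theorem 4.1 proves necessity in the diagonal Gaussian problem. Section 5 applies the criterion to mixtures of power laws, stationary errors with short or long memory, Ornstein–Uhlenbeck spectra, and red and blue noise.

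Several devices are borrowed. Slowly growing blocks with a vanishing threshold come from [8, 6], and the minimization of an estimated risk over monotone filters comes from [3]. Rescaled limits are used in the manner of tangent measures [21]. The new elements are the criterion (1.2), the method of fitting the spectrum, and the proof that this fit is accurate at all frequencies that affect the risk.

## 2 Representation of the risk and its estimate

Give the data space the inner product $n^{-1}(\cdot,\cdot)$, write $\boldsymbol Lf=(L_1f,\dots,L_nf)^T$, and assume that $N(\boldsymbol L)\cap N(P)=\{0\}$. Let $\Pi$ be the orthogonal projection onto $\boldsymbol LN(P)$. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be the nonzero squared singular values of $(I-\Pi)\boldsymbol L$, with left singular vectors $\boldsymbol\phi_i$. From now on, $n$ denotes the number of these values.

The coefficients of the data, of $\boldsymbol Lf_0$ and of the errors with respect to the $\boldsymbol\phi_i$ satisfy $\hat y_i=g_i+e_i$. The corresponding coefficients of $\boldsymbol Lf_\lambda$ are $h_i\hat y_i$, where [23]

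$$h_i=\lambda_i/(\lambda_i+\lambda),\qquad 0\le\lambda\le\infty. \tag{2.1}$$

Fix $p\in[0,1]$ and put $w_i=\lambda_i^{-p}$. For any filter $h\in[0,1]^n$, define the loss and the risk by

$$R(h)=\sum_iw_i(h_i\hat y_i-g_i)^2,\qquad \bar R(h)=\sum_iw_i\big[(1-h_i)^2g_i^2+h_i^2\,\mathbb Ee_i^2\big].$$

For (2.1), the cases $p=0$ and $p=1$ give the mean square prediction error and $\|P(f_\lambda-f_0)\|_W^2$, apart from nonnegative terms that do not depend on $\lambda$. Including those terms can only reduce the inefficiency. For a choice $\hat h$ from a family $\mathcal H_n$, set

$$I_R=R(\hat h)/\min_{\mathcal H_n}R,\qquad I_{\bar R}=\bar R(\hat h)/\min_{\mathcal H_n}\bar R.$$

### The fitted spectrum

A *model* is a set $\mathcal S_n$ of positive functions on $(0,n]$, where $s(i)$ represents the variance of $e_i$. Let $J=\lfloor\sqrt{n+1}\rfloor-1$. Define blocks $B_j=\{j^2,\dots,(j+1)^2-1\}$ for $1\le j<J$, and $B_J=\{J^2,\dots,n\}$. Put $\bar w_j=w_{j^2}$, $\eta_j=j^{-1/4}$ and

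$$Y_j=\sum_{i\in B_j}\hat y_i^2,\qquad N_j(s)=|B_j|\,s(j^2),\qquad V_m(s)=\sum_{j\le m}\bar w_jN_j(s).$$

The energy in block $j$ that $s$ fails to explain is measured by

$$T_j(s)=\big(|Y_j-N_j(s)|-\eta_jN_j(s)\big)_+.$$

Define

$$D(s)=\min_{1\le m\le J/2}\Big\{V_m(s)+\sum_{j>m}\bar w_jT_j(s)\Big\}. \tag{2.2}$$

This is the apparent risk of the best truncation if $s$ is taken to be the true spectrum. We let $\hat s\in\mathcal S_n$ be any measurable choice with $D(\hat s)\le2\inf D$.

If $Y_J>0$, the infimum is positive under Assumption 3.2 below. Since $D$ is continuous in $(N_j(s))_j$, the choice can then be made from a fixed countable subset of $\mathcal S_n$. If $Y_J=0$, the choice is arbitrary.

### The parameter choice

Write $\hat N_j=N_j(\hat s)$ and $\hat T_j=T_j(\hat s)$. For $i\in B_j$ let $\hat G_i=\hat T_j\hat y_i^2/Y_j$, or $\hat G_i=\hat T_j/|B_j|$ if $Y_j=0$. We choose $\hat h$ to be a measurable minimizer over $\mathcal H_n$ of

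$$\hat R(h)=\sum_{j=1}^J\sum_{i\in B_j}w_i\big[(1-h_i)^2\hat G_i+h_i^2\hat s(j^2)\big]. \tag{2.3}$$

For the family (2.1), this is a minimization over all $\lambda\in[0,\infty]$.

## 3 Asymptotic analysis

The eigenvalues, the solution and the error distribution may all depend on $n$. The constants $K\ge1$, $r>1$ and $\kappa\in(0,1]$ do not. Put $q=rp$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $K,r,\kappa,p$, and $a\approx b$ if $a\lesssim b\lesssim a$. All results also hold along subsequences.

**Assumption 3.1** The eigenvalues satisfy $K^{-1}\le i^r\lambda_i\le K$ and $\lambda_i/\lambda_{i+1}\le1+K/i$.

**Assumption 3.2** For $s\in\mathcal S_n$, $F(\omega)=\omega^{q+1}s(\omega)$ and $0<\omega\le\omega'\le n$,

$$\Big|\log\frac{s(\omega')}{s(\omega)}\Big|\le K\log\frac{\omega'}{\omega},\qquad \frac{F(\omega')}{F(\omega)}\ge K^{-1}\Big(\frac{\omega'}{\omega}\Big)^\kappa. \tag{3.1}$$

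**Assumption 3.3** The errors have mean zero, and there is $s_n\in\mathcal S_n$ such that, with $E_j=\sum_{i\in B_j}e_i^2$,

$$\|E_j-N_j(s_n)\|_8\le Kj^{-1/2}N_j(s_n),\qquad \Big\|\sum_{i\in B_j}v_ie_i\Big\|_8\le Ks_n(j^2)^{1/2}$$

for all $j$ and all Euclidean unit vectors $v$. Here $\|Z\|_8=(\mathbb E|Z|^8)^{1/8}$.

Nothing is assumed about dependence between blocks. A polynomial $Z$ of degree at most 2 in Gaussian variables satisfies $\|Z\|_8\le7\|Z\|_2$ [13, Chapter 5]. Hence centered Gaussian errors satisfy Assumption 3.3, with a suitable constant, if the covariance matrix $C_j$ of block $j$ obeys

$$\|C_j\|\lesssim s_n(j^2),\qquad |\operatorname{tr}C_j-N_j(s_n)|\lesssim j^{-1/2}N_j(s_n). \tag{3.2}$$

This includes independent $e_i$ with variances $s_n(i)$. Stationary sequences are treated in Section 5.

**Assumption 3.4** The family $\mathcal H_n$ is a compact set of nonincreasing filters. With $\bar h_j=h_{j^2}$, each member satisfies $|h_i-\bar h_j|\le Kj^{-1}\min(\bar h_j,1-\bar h_j)$ for $i\in B_j$.

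After enlarging $K$, this holds for the Tikhonov family, since for (2.1)

$$\bar h_j-h_i=\bar h_j(1-h_i)(1-\lambda_i/\lambda_{j^2})=(1-\bar h_j)h_i(\lambda_{j^2}/\lambda_i-1).$$

**Assumption 3.5** The optimal risk $\rho=\min_{\mathcal H_n}\bar R$ satisfies

$$s_n(1)=o(\rho),\qquad \rho=o\Big(\sum_iw_i\mathbb Ee_i^2\Big).$$

This is the only assumption that involves $f_0$. The last sum is the risk without regularization. For white noise of fixed variance and $p=0$, the two conditions are $n\rho\to\infty$ and $\rho\to0$, which are familiar from the theory of GCV [16].

**Definition 3.1** A *tangent* of the model is a positive multiple of a locally uniform limit on $(0,\infty)$ of functions $\tilde s_n(k_n\,\cdot)/\tilde s_n(k_n)$. The limit is taken along a subsequence, with $\tilde s_n\in\mathcal S_n$, $k_n\to\infty$ and $k_n/n\to0$. The model is *separated* if (1.2) holds for every two distinct tangents.

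By (3.1) and the Arzelà–Ascoli theorem, every such sequence of functions has a convergent subsequence. Every tangent satisfies (3.1) on $(0,\infty)$.

For $s\in\mathcal S_n$ we have $\bar w_jN_j(s)\approx F(j^2)/j$. Summing and using (3.1) gives

$$V_m(s)\approx F(m^2),\qquad (m/l)^{2\kappa}\lesssim V_m(s)/V_l(s)\lesssim(m/l)^C\quad(l\le m). \tag{3.3}$$

Likewise, $V_{2m}(s)-V_m(s)\approx V_m(s)$ if $2m\le J$.

Below, $N_j$ and $V_m$ without an argument refer to the true spectrum $s_n$, and $S_j=\sum_{i\in B_j}g_i^2$. Let $U_m$ be the sum of $w_i\mathbb Ee_i^2$ over the first $m$ blocks. Assumption 3.3 and (3.3) show that $U_m\lesssim V_m$, and that $U_m/V_m\to1$ as $m\to\infty$, uniformly in $n$.

### 3.1 Behavior of the fitted spectrum

The first lemma identifies the scale of the problem and contains all the probability that is needed.

**Lemma 3.1** *Suppose that Assumptions 3.1 – 3.5 hold. Let $m$ be the least index with $V_m\ge8\rho$, and let $l=\lceil\sqrt m\,\rceil$. Then $m\to\infty$, $m/J\to0$ and, for large $n$,*

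$$V_m\approx\rho,\qquad \sum_{j>m}\bar w_jS_j\le4\rho. \tag{3.4}$$

*There are events $\Omega_n$, with probability tending to 1, on which*

$$|Y_j-S_j-N_j|\le\eta_j(S_j+N_j)\quad(j\ge l),\qquad \sum_{j<l}\bar w_jE_j\le m^{-\kappa/2}\rho. \tag{3.5}$$

*Moreover, $\sup_{h\in\mathcal H_n}|R(h)/\bar R(h)-1|\to0$ uniformly on $\Omega_n$.*

**Proof.** Assumption 3.5 says that $V_1=o(\rho)$ and $\rho=o(V_J)$. Together with (3.3), this gives $m\to\infty$, $V_m\approx\rho$ and $m/J\to0$.

An optimal filter cannot exceed $1/2$ throughout the first $m$ blocks, because its risk would then be at least $U_m/4\ge(2-o(1))\rho$. By monotonicity it is at most $1/2$ on all later blocks. This proves (3.4).

Let $X_j=\sum_{i\in B_j}g_ie_i$, so that $Y_j=S_j+E_j+2X_j$ and $\|X_j\|_8\lesssim(S_jN_j/j)^{1/2}$. By Markov's inequality, the bounds

$$|E_j-N_j|\le\tfrac12\eta_jN_j,\qquad |X_j|\le\tfrac12\eta_j(S_jN_j)^{1/2} \tag{3.6}$$

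fail with probability $O(j^{-2})$. Also, $\sum_{j<l}\bar w_jE_j$ has mean $\lesssim V_l\lesssim m^{-\kappa}\rho$. Let $\Omega_n$ be the event that (3.6) holds for all $j\ge l$ and that the second bound in (3.5) holds. Its probability tends to 1, and (3.6) implies the first bound in (3.5).

Finally,

$$R(h)-\bar R(h)=\sum_iw_ih_i^2(e_i^2-\mathbb Ee_i^2)-2\sum_iw_ih_i(1-h_i)g_ie_i.$$

The blocks $j<l$ contribute $o(\bar R(h))$, by (3.5), the Cauchy–Schwarz inequality and $\bar R(h)\ge\rho$. On a block $j\ge l$, the numbers $w_i$, $h_i$ and $1-h_i$ equal $\bar w_j$, $\bar h_j$ and $1-\bar h_j$ up to factors $1+O(1/j)$. By (3.6), such a block contributes at most

$$C\eta_j\bar w_j\big[\bar h_j^2N_j+\bar h_j(1-\bar h_j)(S_jN_j)^{1/2}\big].$$

The sum of these bounds is $O(\eta_l\bar R(h))$. □

In the rest of this section we fix an arbitrary sequence of outcomes, one in each $\Omega_n$. A limit that holds along every such sequence holds in probability.

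**Lemma 3.2** *Suppose that Assumptions 3.1 – 3.5 hold and that the model is separated. Then there is an index $M$, with $m\le M\lesssim m$, such that*

$$V_M(\hat s)+\sum_{j>M}\bar w_j\hat T_j\lesssim\rho. \tag{3.7}$$

*For every $\delta>0$,*

$$\max_{\delta m\le j\le J}|\hat N_j/N_j-1|\to0. \tag{3.8}$$

**Proof.** By (3.5), $T_j(s_n)\le2S_j$ for $j\ge l$. Hence $D(s_n)\lesssim\rho$ by (3.4), and there is $m'\le J/2$ with

$$V_{m'}(\hat s)+\sum_{j>m'}\bar w_j\hat T_j\lesssim\rho.$$

Put $M=\max(m,m')$. For $j\ge l$,

$$|N_j-\hat N_j|\le|Y_j-N_j|+|Y_j-\hat N_j|\le2S_j+\hat T_j+\eta_j(N_j+\hat N_j).$$

Therefore

$$\sum_{j>M}\bar w_j\big(|N_j-\hat N_j|-\eta_j(N_j+\hat N_j)\big)_+\lesssim\rho. \tag{3.9}$$

Let $A$ and $\hat A$ be the sums of $\bar w_jN_j$ and of $\bar w_j\hat N_j$ over $M<j\le2M$. Then $A\approx V_M$ and $\hat A\approx V_M(\hat s)$. By the definition of $M$, at least one of them is $\lesssim\rho$. Since (3.9) gives $|A-\hat A|\le C\rho+\eta_M(A+\hat A)$ and $\eta_M\to0$, both are $\lesssim\rho$. This proves (3.7). It also gives $V_M\approx\rho$, and so $M\lesssim m$ by (3.3).

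Suppose that (3.8) fails. Then, along a subsequence, there are $j_n\ge\delta m$ with $|\log(\hat N_{j_n}/N_{j_n})|\ge\epsilon>0$. We may assume that $j_n/M$ either tends to infinity or is bounded.

In the first case, (3.1) gives $c=c(\epsilon)\in(0,1/2)$ such that $|\log(\hat N_j/N_j)|\ge\epsilon/2$ for $(1-c)j_n\le j\le j_n$. For these $j$,

$$|N_j-\hat N_j|\ge\tanh(\epsilon/4)\,(N_j+\hat N_j).$$

Their contribution to (3.9) is thus at least a fixed positive multiple of $V_{j_n}$. But $V_{j_n}/\rho\to\infty$ by (3.3), which is a contradiction.

In the second case put $k=M^2$, so that $k\to\infty$ and $k/n\to0$. The ratio $\hat s(k)/s_n(k)\approx V_M(\hat s)/V_M$ is bounded. Along a further subsequence,

$$s_n(k\,\cdot)/s_n(k)\to\sigma,\qquad \hat s(k\,\cdot)/s_n(k)\to\tilde\sigma$$

locally uniformly, where $\sigma$ is a tangent and $\tilde\sigma$ is a tangent or zero.

Fix $b>1$, restrict (3.9) to $M<j\le bM$, and divide by $k^{q+1}s_n(k)\approx\rho$. The terms containing $\eta_j$ tend to zero. Since $\bar w_j\approx j^{2q}$, the remaining sum is comparable to a Riemann sum, and we obtain

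$$\int_1^{b^2}|\sigma-\tilde\sigma|\,\omega^q\,d\omega\le C,$$

with $C$ independent of $b$. By (3.1), $\int_1^\infty\sigma\omega^q\,d\omega=\infty$, so $\tilde\sigma\ne0$. Separation now forces $\tilde\sigma=\sigma$. Since $j_n^2/k$ stays in a compact subset of $(0,\infty)$, it follows that $\hat N_{j_n}/N_{j_n}\to1$, again a contradiction. □

The lemma makes no claim of accuracy in blocks with $j=o(m)$. The total variance in those blocks is negligible, for the fitted spectrum as well as for the true one.

### 3.2 Asymptotic optimality

**Theorem 3.1** *Suppose that Assumptions 3.1 – 3.5 hold and that the model is separated. Then the choice defined by (2.2) and (2.3) satisfies*

$$I_R\to1\quad\text{and}\quad I_{\bar R}\to1\quad\text{in probability.}$$

*In particular, this holds for the Tikhonov family (2.1), with the minima taken over all $\lambda\in[0,\infty]$.*

**Proof.** Fix $\delta\in(0,1)$ so small that $m/\delta\ge M$, and put

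$$Z=\sum_{j>m/\delta}\bar w_j(\hat T_j-S_j).$$

This number does not depend on $h$, and $|Z|\lesssim\rho$ by (3.4) and (3.7). We show that, uniformly in $h\in\mathcal H_n$,

$$|\hat R(h)-\bar R(h)-Z|\le(C\delta^\kappa+o(1))\,\bar R(h). \tag{3.10}$$

On the blocks $j\ge l$, replace $w_i$ and $h_i$ by $\bar w_j$ and $\bar h_j$, and then replace $\mathbb EE_j$ by $N_j$. All terms of $\hat R$ and $\bar R$ are nonnegative, so each of these functions changes by a factor $1+o(1)$. As $|Z|\lesssim\bar R(h)$, it is enough to prove (3.10) after these replacements.

*Variance terms.* By (3.3) and (3.7), the blocks $j<\delta m$ contribute $\lesssim\delta^{2\kappa}\rho$ to each of $\hat R$ and $\bar R$. By (3.8), the remaining contributions differ by $o(\bar R(h))$.

*Bias terms with $j<l$.* We have

$$\sum_{i\in B_j}|\hat G_i-\hat y_i^2|=|\hat T_j-Y_j|\le2\hat N_j,\qquad |\hat y_i^2-g_i^2|\le2|g_ie_i|+e_i^2.$$

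Also $V_l(\hat s)=o(\rho)$. Hence (3.5) and the Cauchy–Schwarz inequality show that these terms differ by $o(\bar R(h))$.

*Bias terms with $l\le j\le m/\delta$.* By (3.5),

$$|\hat T_j-S_j|\le\eta_j(S_j+N_j+\hat N_j)+|N_j-\hat N_j|.$$

Multiply by $\bar w_j(1-\bar h_j)^2$ and sum. The terms $\eta_jS_j$ give $O(\eta_l\bar R(h))$. The terms $\eta_j(N_j+\hat N_j)$ give $o(\rho)$, by (3.3) and (3.7). Splitting the last term at $j=\delta m$ and using (3.8), we find that it gives at most $C\delta^{2\kappa}\rho+o(\rho)$.

*Bias terms with $j>m/\delta$.* Monotonicity of $h$ gives

$$\bar R(h)\gtrsim\bar h_j^2U_{j-1}\gtrsim\bar h_j^2\delta^{-2\kappa}\rho.$$

Since $|(1-\bar h_j)^2-1|\le2\bar h_j$, the difference of these terms, after subtracting $Z$, is at most

$$2\sum_{j>m/\delta}\bar h_j\bar w_j(\hat T_j+S_j)\lesssim\delta^\kappa(\bar R(h)/\rho)^{1/2}\rho\lesssim\delta^\kappa\bar R(h).$$

This proves (3.10). Write $\gamma=C\delta^\kappa+o(1)$, and let $h^*$ minimize $\bar R$. Then

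$$(1-\gamma)\bar R(\hat h)\le\hat R(\hat h)-Z\le\hat R(h^*)-Z\le(1+\gamma)\rho.$$

Letting $n\to\infty$ and then $\delta\to0$ gives $I_{\bar R}\to1$. The last statement of Lemma 3.1 gives $I_R\to1$. □

The theorem can also be used to choose the regularization method. Let $\rho^\circ$ be the least risk among *all* nonincreasing filters in $[0,1]^n$. These include Tikhonov regularization of every order and spectral truncation.

**Corollary 3.1** *Suppose that Assumptions 3.1 – 3.3 hold, that the model is separated, and that Assumption 3.5 holds with $\rho^\circ$ in place of $\rho$. Let $\mathcal H_n$ consist of the nonincreasing filters that are constant on each block. Then $R(\hat h)/\rho^\circ\to1$ in probability.*

**Proof.** By Theorem 3.1 and Lemma 3.1, it is enough to show that $\rho/\rho^\circ\to1$. Take a nonincreasing filter $h$ with risk $\rho^\circ$, and replace it by $\bar h_j$ on each $B_j$. The bias does not increase.

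Put $\bar h_{J+1}=U_0=0$ and $d_j=\bar h_j^2-\bar h_{j+1}^2\ge0$. Summation by parts shows that the new variance is $v=\sum_jd_jU_j$, while the old variance is at least $\sum_jd_jU_{j-1}$. For each large fixed $j_0$, we have $U_j-U_{j-1}\lesssim U_j/j_0$ when $j>j_0$, and $U_{j_0}=o(\rho^\circ)$. The variance therefore increases by at most $Cv/j_0+o(\rho^\circ)$. Since $j_0$ is arbitrary, the result follows. □

## 4 Necessity of separation

For the converse we use the *diagonal Gaussian problem*. Here $\lambda_i=i^{-r}$, the sequence $g=(g_i)$ does not depend on $n$, and the $e_i$ are independent $N(0,s(i))$. Let $W_\beta$ be the Hilbert space with squared norm $\sum_ii^{r\beta}g_i^2$, so that $W_1$ corresponds to the solution space $W$.

A *rule* is any sequence of Borel maps from $(\hat y_1,\dots,\hat y_n)$ to a parameter $\hat\lambda\in[0,\infty]$. We write $\bar R(\lambda)$ for the risk of the filter (2.1).

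Let $\mathcal S$ be a fixed family of functions satisfying (3.1) on $(0,\infty)$. It is *scale invariant* if $s\in\mathcal S$ implies $c\,s(b\,\cdot)\in\mathcal S$ for all $b,c>0$. This means that neither the noise level nor the correlation length is known. It is *closed* if it contains its positive locally uniform limits. The tangents of a closed scale invariant family are exactly its members.

We assume the finite variance condition

$$\int_1^\infty s(\omega)\,\omega^{q-2r}\,d\omega<\infty\qquad(s\in\mathcal S), \tag{4.1}$$

which holds, for example, if each $s$ is bounded on $[1,\infty)$.

**Theorem 4.1** *Consider the diagonal Gaussian problem. Let $\mathcal S$ be closed and scale invariant, satisfy (3.1) and (4.1), and fail to be separated. Then there is $\delta>0$ with the following property. For every rule and every $1\le\beta<2+p$, there is a dense $G_\delta$ set of $g\in W_\beta$ for each of which one can find a subsequence and spectra $s_n\in\mathcal S$ such that Assumption 3.5 holds and*

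$$\mathbb P(I_{\bar R}>1+\delta)>1/3.$$

*Along this subsequence, $I_R$ also fails to tend to 1 in probability.*

**Proof.** *Step 1: two limiting risks.* Take distinct $s,\tilde s\in\mathcal S$ that violate (1.2). By (3.1), $|s-\tilde s|\omega^q$ is then integrable on all of $(0,\infty)$. For $c,\tau>0$ put $a_\tau(\omega)=(1+\tau\omega^r)^{-1}$ and

$$Q(\tau)=c\tau^2+\int_0^\infty\big[(1-a_\tau)^2(\tilde s-s)_++a_\tau^2s\big]\omega^q\,d\omega.$$

Define $\tilde Q$ by exchanging $s$ and $\tilde s$. By (3.1) and (4.1), both functions are finite and differentiable, and both tend to infinity as $\tau\to0$ and as $\tau\to\infty$. Their difference

$$Q(\tau)-\tilde Q(\tau)=\int_0^\infty(1-2a_\tau)(\tilde s-s)\,\omega^q\,d\omega$$

is analytic in $\tau>0$ and does not depend on $c$.

This difference is not constant. If it were, then $\int a_\tau(\tilde s-s)\omega^q\,d\omega$ would be constant, and it would vanish because it tends to 0 as $\tau\to\infty$. Uniqueness of the Stieltjes transform would then give $s=\tilde s$.

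Thus $Q-\tilde Q$ has at most countably many critical points. A common minimizer of $Q$ and $\tilde Q$ must be one of them, and at a given point the equation $Q'(\tau)=0$ determines $c$. We can therefore fix $c$ so that there is no common minimizer. By compactness, there is $\delta>0$ for which the sets

$$\Gamma=\{Q\le(1+2\delta)\min Q\},\qquad \tilde\Gamma=\{\tilde Q\le(1+2\delta)\min\tilde Q\}$$

are disjoint.

*Step 2: two explanations of the same data.* Let $g^\circ\ne0$ have finite support. For large $k$ and a small fixed $\gamma>0$, set

$$n=\lfloor k^{1+\gamma}\rfloor,\qquad \Lambda=c^{-1}k^{-2r}\sum_ii^{q+2r}(g_i^\circ)^2,\qquad s^{(k)}(\omega)=\Lambda k^{-q-1}s(\omega/k).$$

Define $\tilde s^{(k)}$ from $\tilde s$ in the same way. Both spectra belong to $\mathcal S$.

In the first experiment, the errors have spectrum $s^{(k)}$ and $g=g^\circ+\xi$. The $\xi_i$, $i\le n$, are independent centered Gaussian variables, independent of the errors, with variances $(\tilde s^{(k)}(i)-s^{(k)}(i))_+$. We put $\xi_i=0$ for $i>n$. In the second experiment, the two spectra are exchanged. In both experiments the data have the same law: they are independent Gaussian variables with means $g_i^\circ$ and variances $\max(s^{(k)}(i),\tilde s^{(k)}(i))$.

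In the first experiment, the risk for a given $\xi$ satisfies

$$\frac{\bar R(\tau k^{-r})}{\Lambda}=\frac1\Lambda\sum_{i\le n}i^q(1-a_\tau(i/k))^2(g_i^\circ+\xi_i)^2+\frac1k\sum_{i\le n}(i/k)^qa_\tau(i/k)^2s(i/k). \tag{4.2}$$

The terms in $(g_i^\circ)^2$ tend to $c\tau^2$. The cross terms tend to zero in probability, since $\xi_i\to0$ for each fixed $i$.

The last sum in (4.2) and the mean of the terms in $\xi_i^2$ are Riemann sums for the two parts of the integral in $Q$. By (3.1), the integrands are continuous and are $O(\omega^{\kappa-1})$ on $(0,1]$. On $[1,n/k]$ their suprema and total variations are $O(k^{C\gamma})$. Take $C\gamma<1$. The Riemann sums then converge to the integrals, and their largest terms tend to zero. The latter fact shows that the variance of the terms in $\xi_i^2$ tends to zero. Hence (4.2) tends to $Q(\tau)$ in probability.

The first sum in (4.2) increases with $\tau$ and the second decreases. Their limits are continuous and tend to infinity at opposite ends of $(0,\infty)$. So the convergence is locally uniform, and values of $\tau$ near $0$ or $\infty$ cannot be nearly optimal. It follows that $\rho/\Lambda\to\min Q$ in probability and that, with probability tending to 1,

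$$\{\lambda:\bar R(\lambda)\le(1+\delta)\rho\}\subset k^{-r}\Gamma. \tag{4.3}$$

By (3.1), we also have $s^{(k)}(1)/\Lambda\to0$ and $\bar R(0)/\Lambda\to\infty$. Finally, the same estimate of Riemann sums gives

$$\mathbb E\|\xi\|_{W_\beta}^2\le n^{r(\beta-p)}\sum_{i\le n}i^q\,\mathbb E\xi_i^2=O(n^{r(\beta-p)}k^{-2r}).$$

This tends to zero if $\gamma$ also satisfies $(1+\gamma)(\beta-p)<2$. The corresponding statements hold in the second experiment, with $\tilde Q$ and $\tilde\Gamma$.

The law of $\hat\lambda$ is the same in the two experiments, and $\Gamma\cap\tilde\Gamma=\emptyset$. In at least one experiment, therefore, $k^r\hat\lambda$ misses the corresponding set with probability at least $1/2$. Condition on $\xi$ in that experiment. For any integer $\nu\ge1$ and all large $k$, we obtain a deterministic $g$, as close to $g^\circ$ in $W_\beta$ as we wish, and a spectrum $s_n\in\mathcal S$ such that

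$$s_n(1)<\rho/\nu,\qquad \rho<\bar R(0)/\nu,\qquad \mathbb P(I_{\bar R}>1+\delta)>1/3. \tag{4.4}$$

*Step 3: a fixed solution.* Let $O_\nu$ be the set of $g\in W_\beta$ for which (4.4) holds with some $n\ge\nu$ and some $s_n\in\mathcal S$. Step 2 shows that $O_\nu$ is dense.

For fixed $n$ and $s_n$, the risk function, its minimum and the density of the data depend continuously on $g$. By Fatou's lemma, the probability in (4.4) is lower semicontinuous in $g$. Hence $O_\nu$ is open. By Baire's theorem, $\bigcap_\nu O_\nu$ is a dense $G_\delta$ set, and it has the required property.

The assertion about $I_R$ follows from the last statement of Lemma 3.1, which does not use separation. □

Combining Theorems 3.1 and 4.1 gives the characterization.

**Corollary 4.1** *In the diagonal Gaussian problem, let $\mathcal S$ be closed and scale invariant and satisfy (3.1) and (4.1). The following statements are equivalent.*

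(a) *Condition (1.2) holds.*

(b) *There is a rule for the Tikhonov parameter such that $I_R\to1$ in probability for every $g\in W_1$ and all $s_n\in\mathcal S$, along every subsequence on which Assumption 3.5 holds.*

## 5 Examples

The positive conclusions below are subject to the remaining assumptions of Theorem 3.1. The negative conclusions refer to the diagonal Gaussian problem.

### 5.1 Mixtures of power laws

Let $\mathcal S$ consist of all functions $s(\omega)=\int\omega^{-\alpha}\,d\mu(\alpha)$, where $\mu$ is a nonzero finite positive measure on a fixed interval $[\alpha_0,\alpha_1]$ with $\alpha_1<q+1$. This family satisfies (3.1) and is scale invariant. It is closed, by weak compactness of the measures.

It is also separated. Put $\omega=e^x$. Failure of (1.2) means that $G(x)=\int e^{bx}\,d\nu(b)$ is integrable on $(0,\infty)$ for some nonzero signed measure $\nu$ on a compact interval $H\subset(0,\infty)$. The Laplace transform of $G$ is then analytic for $\operatorname{Re}z>0$, and it equals $\int(z-b)^{-1}d\nu(b)$ for large $\operatorname{Re}z$. The latter function thus extends analytically across $H$. It is entire and vanishes at infinity, so it is zero. This gives $\nu=0$, a contradiction.

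Theorem 3.1 therefore allows any number of noise components with unknown colors and unknown sizes. When $\lambda_i=i^{-r}$, the covariance model of [19] is the case of a single component with $\alpha=rt$. Theorem 4.3 of [19] treats the expected criterion for $f_0\in W_3$ and $-2<t<1-(1-1/r)^{1/2}$. Here the inefficiency of the random choice tends to 1, no source condition is imposed, and $t$ may range over any compact subset of $(-\infty,\,p+1/r)$.

### 5.2 Stationary errors with short or long memory

Suppose that $P=I$ and that the $\boldsymbol\phi_i$ are the $n$ real discrete Fourier vectors, ordered by frequency, as for a periodic convolution on an equally spaced grid. Let the errors be stationary and Gaussian, with even spectral density

$$u(x)=c\,x^{-\alpha}\exp\int_x^\pi b(v)\,\frac{dv}{v},\qquad 0<x\le\pi.$$

The number $c>0$, the exponent $|\alpha|\le\alpha_1<1$ and the function $b$ are unknown. We assume that $|b|\le b_0$, where $b_0$ is a given bounded function with $b_0(v)\to0$ as $v\to0$. For suitable $\alpha_1$ and $b_0$, this class contains any given stationary invertible ARMA or fractional ARIMA process, and it allows logarithmic factors.

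Let $\mathcal S_n$ consist of the functions $s(\omega)=2\pi n^{-1}u(\pi\omega/n)$. For any $\alpha_1<\alpha_2<1$ and $\omega\le\omega'$, the ratio $s(\omega')/s(\omega)$ lies between constant multiples of $(\omega'/\omega)^{-\alpha_2}$ and $(\omega'/\omega)^{\alpha_2}$. Since $b_0$ is bounded, (3.1) follows. Every tangent is a power law, so the model is separated.

It remains to verify (3.2). Let $\Phi_i(x)=n^{-1}\sum_t(\boldsymbol\phi_i)_te^{\mathrm itx}$. Then

$$\mathbb Ee_ie_{i'}=\int_{-\pi}^\pi u\,\Phi_i\overline{\Phi_{i'}}\,dx,\qquad \int_{-\pi}^\pi\Phi_i\overline{\Phi_{i'}}\,dx=\frac{2\pi}{n}\delta_{ii'}.$$

Summing geometric series gives $|\Phi_i(\pm\pi\omega/n)|\lesssim(1+|\omega-i|)^{-1}$ for $0<\omega\le n$. Put $k=j^2$. By the Cauchy–Schwarz inequality, each entry of $C_j-s(k)I$ is bounded by a constant times

$$\max_{i\in B_j}\int_0^n\frac{|s(\omega)-s(k)|}{(1+|\omega-i|)^2}\,d\omega.$$

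On $[k/2,14k]$ the numerator is $O(s(k)(|\omega-i|+j)/k)$, so this range contributes $O(s(k)/j)$. The rest contributes $O(s(k)/k)$, because $\alpha_2<1$. Since $|B_j|\approx j$, both bounds in (3.2) follow, and Theorem 3.1 applies.

### 5.3 Ornstein–Uhlenbeck spectra

Let $\mathcal S$ consist of the functions $s(\omega)=(c_0+c_1\omega^2)^{-1}$, where $c_0,c_1\ge0$ are not both zero. This is the continuous counterpart of the positively correlated AR(1) errors used in the simulations of [19]. The family is closed and scale invariant. It satisfies (4.1), and it satisfies (3.1) when $q>1$.

The difference of two distinct members decays no faster than $\omega^{-4}$, and it has exactly this order when the members share the same $c_1>0$. Thus, for $q>1$, Corollary 4.1 shows that an asymptotically optimal rule exists if and only if $q\ge3$.

The mean square error of the $d$th derivative of the observed function corresponds to $q=2d$, where $2d\le r$. With unknown correlation length, asymptotically optimal choice is therefore possible for the second derivative but not for the first. In particular, a covariance model with only two parameters can fail the criterion, while the infinite dimensional model of Section 5.1 satisfies it.

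### 5.4 Red and blue noise

Fix $\epsilon>0$. Let $\mathcal S$ consist of all nonincreasing spectra that satisfy the Lipschitz bound in (3.1) and have $\sup s\le(1+\epsilon)\inf s$. This family of red spectra is closed and scale invariant, and it satisfies the growth bound in (3.1) and condition (4.1).

It contains the constant 1, and also nonconstant functions that equal 1 on $[1,\infty)$. It is therefore not separated. The same argument applies to nondecreasing, or blue, spectra. By Theorem 4.1, knowing that the noise is red, or that it is blue, is not enough for asymptotic optimality, even if its spectrum is known to be within a factor $1+\epsilon$ of white.

The results above are asymptotic and hold in probability. They give no rate for the convergence of the inefficiency, they do not cover exponentially decaying eigenvalues, and the rule has not been tested numerically.
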